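# One Divisive Normalization Pool Makes Excitatory Linear Networks with Two Time Constants Dynamically Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Divisive normalization is usually valued for stabilizing cortical activity, and one normalization pool combined with self-excitation already supports denoising and graded memory. We ask what else a single pool can compute. We study linear units with purely excitatory connections, whose only nonlinearity is division by one shared pool. We prove that these circuits are universal as soon as the units have two different time constants, however close, and for any time constant of the pool.

For every locally Lipschitz control-affine differential equation and every $\varepsilon>0$, some circuit has a linear readout that solves the equation with error at most $\varepsilon$ on every unit time interval. This holds on a slowed time scale, from an open set of initial states, for all measurable inputs with values in $[0,1]$, and for as long as the readout stays in a fixed cube, possibly forever. The emulation (1) survives small changes of all weights, and (2) needs only polynomially many units for polynomial equations of fixed degree. By contrast, with constant input and positive pool weights, every trajectory converges if the units excite only themselves, or if they share one time constant and the pool is instantaneous. As applications we obtain (a) permanent storage of independently writable bits, and (b) Bayesian belief updating in a probabilistic card sorting task with error uniformly small over all trials.

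## 1 Introduction

Animals filter noisy evidence, hold it in memory and revise it as the world changes. The cortex does all of this with circuits that look much alike from one area to the next, which has prompted a search for a few canonical operations. Divisive normalization, in which a neuron's drive is divided by the pooled activity of a population, is a leading candidate [1, 2].

Theory has mostly treated normalization as a stabilizer. The ORGaNICs circuit with identity recurrence is locally stable for all parameters [3]. Normalization stabilizes networks beyond their linear stability limit [4], and one pooled gain can hold a symmetric linear network at the edge of stability [5]. Su et al. [6] showed that self-exciting units sharing one pool normalize their input and then retain it on a continuous attractor. They proposed this motif as a common basis for perception, memory and approximate Bayesian inference, and suggested adding nonlinear activation functions to obtain richer dynamics. Gu et al. [7] added activation functions, lateral excitation and a pool for every unit, and trained the resulting networks on memory tasks.

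Universality theorems, on the other hand, rely on richer ingredients. Classical results use many independent nonlinear units [8, 9] or a freely chosen nonlinear feedback function [10]. Feedforward stacks of layer normalizations are expressive, but use many normalizations and signed weights [11]. A single nonlinear node can imitate a network by time multiplexing, given delay lines and externally timed modulation [12, 13]. Oscillators sharing a medium can be connected selectively by an external quasiperiodic signal [14].

The circuit of [6] has none of these resources. It has one pool, no clock and no activation function, and all of its weights are nonnegative. How much of the range of neural dynamics can such a circuit produce?

We show that it can approximate any locally Lipschitz control-affine dynamics on a bounded region, on a slowed time scale, once lateral excitation and a second time constant are allowed. To our knowledge this is the first universality theorem for excitatory circuits with a single normalization pool. The idea of sending many signals through one shared channel comes from [12–14], and the use of feedforward chains as delay lines from [15]. The new step is that a chain of fast and slow units, under a common fluctuating gain, computes the exponential of a freely chosen linear function of the circuit's state. This gives the circuit as many effective nonlinear units as it needs.

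## 2 A recurrent divisive normalization model with lateral excitation

Consider $N$ excitatory units and one pool:

$$
\tau_i\frac{dR_i}{dt}=-R_i+\frac{\sum_jB_{ij}R_j+I_i}{\eta+G},\qquad
\tau_G\frac{dG}{dt}=-G+\sum_iw_iR_i. \tag{1}
$$

Here $B_{ij},w_i\ge0$, $\eta,\tau_i>0$ and $\tau_G\ge0$. The value $\tau_G=0$ means $G=\sum_iw_iR_i$. The input is

$$I_i=\sum_{l=0}^kJ_{il}u_l,\qquad J_{il}\ge0,$$

with a constant background $u_0\equiv1$ and measurable signals $u=(u_1,\dots,u_k)\in[0,1]^k$. States are nonnegative throughout. Solutions exist for all time because the rates grow at most exponentially. The model of [6] is the case $B=\beta\,\mathrm{Id}$ with equal $\tau_i$.

The readout is $\hat z=CR\in\mathbb R^d$, where the matrix $C$ may have entries of either sign. It is not fed back. We view the input and readout in *task time* $T=t/\Lambda$, where $\Lambda$ is a slowdown factor. A *target* is an equation

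$$
\frac{dz}{dT}=f(z,u)=f_0(z)+\sum_{l=1}^ku_lf_l(z),\qquad z\in\mathbb R^d, \tag{2}
$$

with locally Lipschitz $f_l$. Vector norms are maximum norms.

**Definition.** A circuit *emulates* (2) with accuracy $\varepsilon$ if every $z_0\in[-1,1]^d$ has a nonempty, relatively open set of initial states with the following properties. First, $|\hat z(0)-z_0|\le\varepsilon$. Second, for every input $u$,

$$
\Big|\hat z(T_2)-\hat z(T_1)-\int_{T_1}^{T_2}f(\hat z,u)\,dT\Big|\le\varepsilon \tag{3}
$$

whenever $0\le T_1\le T_2\le T_1+1$ and $\hat z$ has stayed in $[-2,2]^d$ up to time $T_2$.

The bound (3) does not deteriorate as $T_1\to\infty$. The particular cubes are only a choice of units.

## 3 Model analysis

### 3.1 Steady-state solutions

Fixed points give no hint of rich behavior. Suppose that all $B_{ij}>0$ and the input $I\ne0$ is constant. At a fixed point, $H=\eta+G$ satisfies $(H-B)R=I$. Multiplying by the left Perron vector shows that $H$ exceeds the spectral radius of $B$. Then $H=\eta+w^\top(H-B)^{-1}I$, and the right side is nonincreasing in $H$. So there is at most one fixed point.

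In two natural cases, fixed points describe all long-term behavior (see Appendix A.4).

**Proposition 1.** *Let the input be constant and all $w_i>0$. Every trajectory of (1) converges to a fixed point if either*

*(a) $B$ is diagonal, with arbitrary time constants; or*

*(b) all $\tau_i$ are equal and $\tau_G=0$, with arbitrary $B\ge0$.*

Part (a) makes the local stability result of [6] global. It also shows that the original architecture cannot sustain even a simple rhythm under constant input.

### 3.2 Universality of the model

Any departure from equal time constants changes the picture.

**Theorem 1.** *Fix $\eta>0$, $\tau_G\ge0$ and $0<\tau_{\rm f}<\tau_{\rm s}$. Let a target (2) and $0<\varepsilon<1$ be given.*

*(a) Some circuit (1) with all $\tau_i\in\{\tau_{\rm f},\tau_{\rm s}\}$, together with a readout $C$ and a slowdown $\Lambda$, emulates the target with accuracy $\varepsilon$.*

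*(b) This remains true after all sufficiently small changes of $B$, $J$, $w$ and the $\tau_i$ that keep the weights nonnegative.*

*(c) If the $f_l$ are polynomials of degree at most $D$, with coefficients bounded by $A\ge1$, one can take*

$$N,\ \Lambda/\tau_{\rm f}\ \le\ \big(2d(k+1)A/\varepsilon\big)^{c},$$

*where $c$ depends only on $D$ and the three time constants.*

By (b), all $B_{ij}$ and $w_i$ can be taken strictly positive. Rescaling the rates then gives the uniform pool $w_i=1$ analyzed in [6].

### 3.3 Construction of the circuit

The circuit consists of one ring and a bank of feedforward chains. The ring stores the state in the amplitudes of traveling waves. The pool broadcasts these waves as small fluctuations of the gain. The chains turn the fluctuations into nonlinear features and return them to the ring. We define the circuit here and prove the estimates in Appendices A.1–A.3.

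**Normalization of parameters.** Take $\tau_{\rm f}=1$, write $\tau=\tau_{\rm s}>1$, and put $\alpha=1-1/\tau>0$. Measure $B,J$ in units of $2\eta$ and $w$ in units of $\eta$. With $\Gamma=G/\eta$ and $W=\sum_iw_iR_i$, the model becomes

$$
\tau_i\dot R_i=-R_i+g\Big(\sum_jB_{ij}R_j+I_i\Big),\qquad g=\frac2{1+\Gamma},\qquad \tau_G\dot\Gamma=-\Gamma+W.
$$

**The code.** Let $M\ge1$ bound $|f(\cdot,u)|$ and its Lipschitz constant on $[-3,3]^d$, for all $u$. Put $\rho=\varepsilon/(24M)$. For $x\in\mathbb C^d$ define

$$
z_j(x)=\frac{|x_j|^2-1}{\rho},\qquad F_l(x)_j=\frac\rho2\,x_j\,f_l(z(x))_j,\qquad \mathcal X=\{x:|z(x)|\le3\}.
$$

Use the odd frequencies $\omega_j=2j-1$, and set

$$
(U_\varphi x)_j=e^{i\omega_j\varphi}x_j,\qquad y(x)=\frac1{2d}\operatorname{Re}\sum_jx_j,\qquad y_q(x)=y(U_{-\varphi_q}x),
$$

where $\varphi_q=\pi q/(2d)$ for $0\le q<4d$. On $\mathcal X$ we have $|x|\le2$ and $|y|,|y_q|\le1$. Since the frequencies are odd, $y(U_{-\pi}x)=-y(x)$.

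**The features.** Lemma 1 provides finitely many features, indexed by $n$. Each has an input index $l(n)\in\{0,\dots,k\}$, a real-linear form $\ell_n:\mathbb C^d\to\mathbb R$, and vectors $c_n\in\mathbb C^d$ and $o_n\in\mathbb R^d$, with $o_n=0$ unless $l(n)=0$. On $\mathcal X$, for every $l$,

$$
\Big|\sum_{l(n)=l}c_ne^{\ell_n}-F_l\Big|\le\frac{\rho\varepsilon}{32(k+1)},\qquad
\Big|\sum_no_ne^{\ell_n}-z\Big|\le\frac{\varepsilon}{16M}. \tag{4}
$$

Moreover, for one positive integer $\nu$,

$$
\ell_n=2\alpha\sum_q\nu_{nq}y_q,\qquad\nu_{nq}\ge0,\qquad\sum_q\nu_{nq}=\nu. \tag{5}
$$

**The scales.** Let $r$ be the reciprocal of a large integer, and put

$$
L=4d/r^3,\qquad\kappa=2\pi/L,\qquad p=\nu/r,\qquad\Lambda=1/(\kappa r^2).
$$

**The chains.** A *block of type $q$* is a line of units. Read from its downstream end, it has

- $qL/(4d)$ fast units,
- then $\lfloor L/(2\tau)\rfloor$ slow units,
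- then $3L/2-qL/(4d)$ fast units.

Thus the type affects only the position of the slow stretch. Choose integers $p_{nq}\ge0$ with $\sum_qp_{nq}=p$ and $|rp_{nq}-\nu_{nq}|\le r$. Chain $n$ joins $p_{nq}$ blocks of each type $q$, in any order. Its first unit receives $u_{l(n)}$, and every other unit receives its predecessor, all with weight one. Let $P_n$ be the rate of its last unit. The readout is $\hat z=\sum_no_nP_n$.

**The ring.** There are $L$ further fast units, indexed by $m\in\mathbb Z/L\mathbb Z$, with

$$
\dot R_m=-R_m+g\Big[R_{m-1}+\kappa r^3\sum_n\Big(\bar c_n+2\operatorname{Re}\sum_jc_{nj}e^{-i\omega_j\kappa m}\Big)P_n\Big].
$$

Here $\bar c_n=2\sum_j|c_{nj}|$, so every weight is nonnegative. Only the ring drives the pool, with weights

$$w_m=\frac1L\Big(1+\frac1{2d}\sum_j\cos\omega_j\kappa m\Big)>0.$$

Define $S$ and $x$ by

$$
S=\frac1L\sum_mR_m,\qquad rSx_j=\frac1L\sum_me^{i\omega_j\kappa m}R_m.
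$$

Orthogonality of Fourier modes gives the exact identities

$$
W=S\,(1+ry(x)),\qquad \frac{\dot S}{S}=g-1+a,\qquad a=\frac gS\,\kappa r^3\sum_n\bar c_nP_n\ge0, \tag{6}
$$

$$
\dot x_j=g\,(e^{i\omega_j\kappa}-1)\,x_j+\frac gS\,\kappa r^2\sum_nc_{nj}P_n-a\,x_j. \tag{7}
$$

**Why it works.** Normalization keeps $W$ close to one, so by (6) the gain fluctuation $g-1$ is close to $-r\dot y$. A signal traveling down a chain is multiplied by the exponential of the integral of $(g-1)/\tau_i$ along its journey. With equal time constants this integral telescopes and almost nothing remains.

A slow stretch spoils the cancellation. It leaves the term $2\alpha r\,y_q(x)$, which samples the wave at a phase set by the position of the stretch. Adding $p=\nu/r$ such terms gives $\ell_n(x)$. Hence $P_n$ approximates $e^{\ell_n(x)}$ times a delayed copy of its input, and (4) and (7) produce the target.

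## 4 Application

We use one consequence of (3) and Gronwall's inequality. Over any unit interval, $\hat z$ stays within $\varepsilon e^M$ of the exact solution started at the same point, provided both remain in $[-2,2]^d$.

### 4.1 Working memory

**Corollary 1.** *For fixed time constants as in Theorem 1, a circuit with $d^{O(1)}$ units stores $d$ bits, each with its own two input lines $u_j^\pm$. Suppose that $u_j^\pm=1$ and $u_j^\mp=0$ for one unit of task time. Then $|\hat z_j\mp1|\le1/4$ from the end of this pulse until a line of bit $j$ is next used, whatever is written to the other bits.*

*Proof.* Use the target

$$f_j=z_j-z_j^3+20u_j^+(1-z_j)-20u_j^-(1+z_j).$$

Here $M$ does not depend on $d$. Choose $\varepsilon$ with $\varepsilon e^M\le1/20$.

The exact flow contracts the distance of $z_j$ from $[-1,1]$ at rate at least $2$. So $\hat z$ stays in $[-5/4,5/4]^d$ forever. A pulse contracts $|z_j\mp1|$ at rate at least $19$, and therefore leaves $|\hat z_j\mp1|\le1/10$. At rest, this distance contracts at rate at least $1$ while it is below $1/4$. It thus stays below $1/10$ at successive unit times and below $3/20$ between them. Theorem 1(c) gives the size. ∎

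By Theorem 1(b) and Section 3.1, such a circuit can be chosen with at most one fixed point under the background input. Its $2^d$ memory states are then carried by ongoing activity.

Continuous memories can have any smooth shape. Let $\mathcal M\subset(-1,1)^d$ be a compact smooth submanifold without boundary. Let $\Pi$ be the nearest-point projection, and let $V_l$ be smooth tangent fields. Near $\mathcal M$, take

$$f=\Pi z-z+\sum_lu_lV_l(\Pi z).$$

The exact flow contracts the distance to $\mathcal M$ at rate one. For small $\varepsilon$, a readout started near $\mathcal M$ therefore stays within a constant times $\varepsilon$ of it forever. It integrates the commanded velocities with an error of the same order per unit time.

### 4.2 Probabilistic inference

Consider a probabilistic card sorting task with hidden rules $i=0,\dots,d$. Each trial yields one of $k$ outcomes $o$, such as a choice together with its feedback. The outcome has likelihood $\lambda_i(o)>0$ under rule $i$. Between trials, the rule is redrawn uniformly with probability $h\in(0,1)$. Starting from the uniform prior, the Bayesian belief before trial $n$ obeys

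$$
\mu_i(n+1)=(1-h)\frac{\lambda_i(o_n)\mu_i(n)}{\sum_j\lambda_j(o_n)\mu_j(n)}+\frac h{d+1}. \tag{8}
$$

Let trial $n$ occupy the task interval $[n,n+1)$. Set $u_{o_n}=1$ during its first half, and set all other signals, and all signals in its second half, to zero.

**Corollary 2.** *Fix the task, and fix time constants as in Theorem 1. For every $0<\delta<1/2$, a circuit with $\delta^{-O(1)}$ units, suitably initialized, satisfies $|\hat z_i(n)-\mu_i(n)|\le\delta$ for all $i\ge1$, all $n\ge0$ and all outcome sequences.*

*Proof.* Eliminate the coordinate of rule $0$ by requiring $\sum_{i=0}^dz_i=1$, and use the quadratic target

$$
f_i=2\sum_ou_oz_i\Big(\log\lambda_i(o)-\sum_jz_j\log\lambda_j(o)\Big)-2\log(1-h)\Big(1-\sum_ou_o\Big)\Big(\frac1{d+1}-z_i\Big).
$$

Under the stated inputs its flow preserves the simplex. The first half of a trial applies Bayes' rule and the second half applies the mixing. So the flow over one trial is exactly (8).

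In Hilbert's projective metric $d_H$, multiplication by likelihoods is an isometry. Multiplication by the strictly positive mixing matrix contracts by a factor $\chi<1$, by Birkhoff's theorem [16].

For small $\varepsilon$, induction shows that all $d+1$ coordinates of $\hat z(n)$ are at least $h/(2d+2)$. On that set $d_H$ is comparable to the norm. Hence

$$d_H(\hat z(n+1),\mu(n+1))\le\chi\,d_H(\hat z(n),\mu(n))+C_0\varepsilon,$$

with $C_0$ depending only on the task. Sum the geometric series, take $\varepsilon$ proportional to $\delta$, and apply Theorem 1(c). ∎

Su et al. [6] supported approximate belief updating by simulation. With lateral excitation and two time constants, one pool achieves it to any prescribed accuracy.

## 5 Discussion and conclusion

A single normalization pool supplies all the nonlinearity that an excitatory network needs in order to approximate general input-driven dynamics. For an instantaneous pool the contrast is sharp. With one excitatory time constant, every trajectory converges under constant input. With two, however close, the family of circuits is universal.

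This also limits what stability theory can promise. Choosing a target with an attracting cycle shows that no general convergence theorem holds for (1) with nonnegative lateral weights and unequal time constants. The failure persists under small parameter changes, and making inhibition faster does not remove it.

The theorem concerns expressive power, and it has several limitations.

- The circuits are large and slow, and their size grows as the two time constants approach each other.
- The tolerance in Theorem 1(b) is positive but not quantified.
- The initial state must lie in a prepared open set.
- Inequality (3) controls the error per unit time, so it does not imply tracking one particular chaotic orbit forever.
- The case of one excitatory time constant with a lagging pool is not covered.

Natural next questions are how small such circuits can be, and whether learning rules can find them.

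## A Technical appendices

### A.1 Exponential features

**Lemma 1.** *Features satisfying (4) and (5) exist. In the setting of Theorem 1(c), one can take $\nu=1$, with the number of features and all $|c_n|,|o_n|$ bounded by a fixed power of $2d(k+1)A/\varepsilon$.*

*Proof.* The span of the exponentials of real-linear forms is an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives (4).

Since $0<\omega_j+\omega_{j'}<4d$, discrete Fourier inversion gives

$$
x_j=\sum_{q=0}^{4d-1}e^{i\omega_j\varphi_q}y_q(x). \tag{9}
$$

So the $y_q$ span all real-linear forms. Because $y_{q+2d}=-y_q$ for $q<2d$, the coefficients can be taken nonnegative. Adding equal multiples of $y_0$ and $y_{2d}$ raises their sum to a common integer $\nu$. This proves (5).

In the polynomial case, $M$ and $1/\rho$ are polynomially bounded. The maps $F_l$ and $z$ are polynomials of degree at most $2D+2$ in the $2d$ real coordinates of $x$. They have polynomially many terms, with polynomially bounded coefficients.

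Replace each real coordinate $\xi$ by $(e^{h\xi}-1)/h$, which differs from $\xi$ by at most $4h$ for small $h$, and expand. A polynomially large $1/h$ gives (4), with polynomially many terms and polynomially bounded coefficients. Each exponent is $h$ times a sum of at most $2D+2$ coordinates. By (9), we can take $\nu=1$ once $h\le\alpha/(2d(2D+2))$. ∎

From now on, let $K\ge2$ bound $d$, $k$, $1/\varepsilon$, $M$, $e^{4\nu+4}$, the number of features, and all $|c_n|,|o_n|$. Constants in $O(\cdot)$ are at most a fixed power of $K$, with exponent depending only on $\tau$ and $\tau_G$. They do not depend on $r$, the time, the input or $z_0$. We take $r$ below a sufficiently large negative power of $K$. Note that $\kappa=O(r^3)$ and $1/\kappa=O(r^{-3})$.

### A.2 Response of a chain

**Initial state.** Given $z_0$, put $x_j(0)=\sqrt{1+\rho z_{0,j}}$. Initialize the pool and the ring by

$$
\Gamma(0)=1,\qquad S(0)=\frac1{1+ry(x(0))},\qquad R_m(0)=S(0)\Big(1+2r\operatorname{Re}\sum_jx_j(0)e^{-i\omega_j\kappa m}\Big)>0.
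$$

To initialize the chains, define an artificial past. For $t<0$, set

$$
x(t)=U_{\kappa t}x(0),\quad W=1,\quad S=\frac1{1+ry(x)},\quad a=0,\quad g=1+\frac{\dot S}S,
$$

with $u_0=1$ and all other inputs zero. Start each chain at the value at $t=0$ of its bounded solution under this past. The first two identities in (6) then hold at negative times too.

Consider the conditions

$$
x\in\mathcal X,\qquad|\log W|\le r^2,\qquad|g-1|\le r^2. \tag{10}
$$

They hold for $t\le0$, since there $g-1=O(\kappa r)$. By (6), they imply

$$
|\log S|\le2r,\qquad\log S=-ry(x)+O(r^2). \tag{11}
$$

**Lemma 2.** *Suppose that (10) holds up to time $t_*$. For $t\le t_*$, all chain rates are at most $K$, and*

$$
a=O(\kappa r^3),\qquad\dot x_j=i\omega_j\kappa x_j+O(\kappa r^2), \tag{12}
$$

$$
P_n(t)=\tilde u_{l(n)}(t)\,e^{\ell_n(x(t))}+O(r). \tag{13}
$$

*The functions $\tilde u_l$ take values in $[0,1]$ and do not depend on the chain, and $\tilde u_0=1$. On every task-time interval of length at most one in this range,*

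$$
\int(\tilde u_l-u_l)\,dT=O(r). \tag{14}
$$

*Proof.* **Step 1: an exact formula.** A unit with time constant $\theta$ and predecessor $R_-$ satisfies

$$
R(t)=\int_{-\infty}^t\frac{g(t')}{\theta}\,e^{-\frac1\theta\int_{t'}^tg}\;e^{\frac1\theta\int_{t'}^t(g-1)}\,R_-(t')\,dt'.
$$

The factor $\theta^{-1}g(t')\,e^{-\theta^{-1}\int_{t'}^tg}$ is a probability density in $t'$. Under it, $\int_{t'}^tg$ is exponentially distributed with mean $\theta$.

Number the units of chain $n$ from its output backward, with time constants $\theta_1,\dots,\theta_Q$. Let $e_1,\dots,e_Q$ be independent exponential variables of mean one. Define random times $t=t_0>t_1>\dots>t_Q$ by

$$
\int_{t_m}^tg=\Delta_m:=\sum_{i\le m}\theta_ie_i.
$$

Iterating the formula for one unit gives

$$
P_n(t)=\mathbb E\big[u_{l(n)}(t_Q)\,e^{\Theta}\big],\qquad\Theta=\sum_{m=1}^Q\frac1{\theta_m}\int_{t_m}^{t_{m-1}}(g-1). \tag{15}
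$$

Number the blocks $b=0,\dots,p-1$ from the output. Let $t_b^+>t_b^-$ be the random times at the two ends of the slow stretch of block $b$. Substitute $g-1=\frac{d}{dt}\log S-a$ and telescope:

$$
\Theta=\log\frac{S(t)}{S(t_Q)}-\alpha\sum_b\log\frac{S(t_b^+)}{S(t_b^-)}-\Theta_a,\qquad0\le\Theta_a\le\int_{t_Q}^ta. \tag{16}
$$

**Step 2: first bounds.** By (11) and (16), $\Theta\le4r(p+1)\le4\nu+4$. The same argument applies to every intermediate unit. So all chain rates are at most $K$, at all times up to $t_*$.

Equations (6) and (7) now give (12), which also holds in the artificial past. Integrating (12) in the rotating frame gives, for every $t'\le t$,

$$
\big|x(t')-U_{-\kappa(t-t')}x(t)\big|=O\big(\kappa r^2(t-t')\big). \tag{17}
$$

**Step 3: the travel times concentrate.** We have $Q\le2Lp=O(1/(\kappa r))$. Hence, for all $m\le Q$,

$$
\kappa\,\mathbb E\Delta_m=O(1/r),\qquad\kappa^2\operatorname{Var}\Delta_m=O(\kappa/r)=O(r^2).
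$$

Also $|t-t_m-\Delta_m|\le2r^2\Delta_m$, by (10). Therefore

$$\mathbb E\,\big|\kappa(t-t_m)-\kappa\,\mathbb E\Delta_m\big|=O(r).$$

Each block contributes $4\pi+O(\kappa)$ to $\kappa\,\mathbb E\Delta_m$, and its slow stretch contributes $\pi+O(\kappa)$. The accumulated rounding error is $O(p\kappa)=O(r^2)$. If block $b$ has type $q$, it follows that

$$
\mathbb E\big|\kappa(t-t_b^+)-4\pi b-\varphi_q\big|=O(r),\qquad
\mathbb E\big|\kappa(t-t_b^-)-4\pi b-\varphi_q-\pi\big|=O(r).
$$

The right side of (17) has expectation $O(r)$ at these times. Since $U_{2\pi}$ is the identity and $y\circ U_{-\pi}=-y$, we obtain

$$
\mathbb E\,\big|y(x(t_b^\pm))\mp y_q(x(t))\big|=O(r).
$$

With (11), this yields

$$
\mathbb E\,\Big|\log\frac{S(t_b^+)}{S(t_b^-)}+2r\,y_q(x(t))\Big|=O(r^2). \tag{18}
$$

**Step 4: summing the blocks.** Sum (18) over the $p=O(1/r)$ blocks. The first term of (16) is $O(r)$, and

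$$\mathbb E\,\Theta_a=O\big(\kappa r^3/(\kappa r)\big)=O(r^2).$$

By (5) and the choice of $p_{nq}$, we get

$$\mathbb E\,|\Theta-\ell_n(x(t))|=O(r).$$

Both $\Theta$ and $\ell_n(x(t))$ are at most $4\nu+4$, so $|e^\Theta-e^{\ell_n}|\le K|\Theta-\ell_n|$. Now (15) gives (13), with $\tilde u_l(t)=\mathbb E\,u_l(t_Q)$.

All chains have the same number of fast units and the same number of slow units. So the laws of $\Delta_Q$ and $t_Q$ do not depend on the chain.

**Step 5: the delayed input.** In the clock $\sigma=\int g\,dt$, the function $\tilde u_l$ is the average of $u_l$ delayed by $\Delta_Q$. Delaying a $[0,1]$-valued function by $\Delta$ changes its integral over any interval by at most $\Delta$. Hence

$$
\Big|\int g\,(\tilde u_l-u_l)\,dt\Big|\le\mathbb E\Delta_Q=O\big(1/(\kappa r)\big)=O(r\Lambda).
$$

On an interval of length at most $\Lambda$, removing the factor $g$ costs at most $r^2\Lambda$. Dividing by $\Lambda$ gives (14). ∎

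### A.3 Proof of Theorem 1

We first work on an interval $[0,t_*]$ on which (10) holds.

**The pool stays near its operating point.** Put $\xi=\log W$ and $\zeta=\Gamma-1$. Both are $O(r^2)$ by (10). By (6) and (12),

$$\dot\xi=g-1+a+\frac{r\dot y}{1+ry}=g-1+O(r^4).$$

Since $g-1=-\zeta/(2+\zeta)$, we have

$$
\dot\xi=-\zeta/2+O(r^4),\qquad\tau_G\dot\zeta=\xi-\zeta+O(r^4).
$$

The linear part has characteristic polynomial $\tau_Gs^2+s+\tfrac12$. Its roots have negative real part for every $\tau_G\ge0$. The initial values are zero, so variation of constants gives $\xi,\zeta=O(r^4)$, uniformly in time. The last two inequalities in (10) are therefore strict.

**The amplitudes follow the target.** Write $z=z(x)$, so that

$$\frac{dz_j}{dT}=\frac{2\Lambda}\rho\operatorname{Re}(\overline{x_j}\,\dot x_j).$$

The first term of (7) contributes $O(\Lambda\kappa^2)=O(r)$, because $\operatorname{Re}(e^{i\omega_j\kappa}-1)=O(\kappa^2)$. The last term contributes $O(\Lambda a)=O(r)$. Using $g/S=1+O(r)$ and (13),

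$$
\frac{dz_j}{dT}=\frac2\rho\operatorname{Re}\Big(\overline{x_j}\sum_n\tilde u_{l(n)}c_{nj}e^{\ell_n(x)}\Big)+O(r).
$$

By (4), the main term is within $\varepsilon/8$ of

$$
\frac2\rho\operatorname{Re}\Big(\overline{x_j}\sum_{l=0}^k\tilde u_lF_l(x)_j\Big)=(1+\rho z_j)\,f(z,\tilde u)_j.
$$

Also $|\rho z_jf_j|\le3\rho M=\varepsilon/8$. Thus

$$
\Big|\frac{dz}{dT}-f(z,\tilde u)\Big|\le\frac\varepsilon4+O(r). \tag{19}
$$

In particular, $T\mapsto f_l(z(T))$ is bounded and Lipschitz, with constants $O(1)$. Integration by parts and (14) give

$$\int(\tilde u_l-u_l)\,f_l(z)\,dT=O(r)$$

on intervals of length at most one. So $\tilde u$ can be replaced by $u$ in the integrated form of (19).

**The readout.** By (4) and (13), for small $r$,

$$
|\hat z-z|\le\frac\varepsilon{16M}+O(r)<\frac\varepsilon{8M}. \tag{20}
$$

This gives $|\hat z(0)-z_0|<\varepsilon$. It also bounds the left side of (3) by

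$$
\frac\varepsilon4+2\cdot\frac\varepsilon{8M}+M\cdot\frac\varepsilon{8M}+O(r)\le\frac{5\varepsilon}8+O(r)<\frac{3\varepsilon}4.
$$

**Continuation.** The conditions (10) can first fail only when $x$ reaches the boundary of $\mathcal X$. There $|z|=3$, and (20) gives $|\hat z|>2$. So (10), and with it (3), holds for as long as $\hat z$ stays in $[-2,2]^d$.

**Perturbations.** Now fix the circuit, including $r$. Perturb the parameters and the initial state by at most $\delta$. Write $o(1)$ for terms that vanish as $\delta\to0$, uniformly in time, input and $z_0$. Keep the artificial past and the definitions of $S,x,W$ unchanged. Add to (10) the condition that all chain rates are at most $2K$.

Under these conditions the whole state is bounded, since $0\le R_m\le LS$ on the ring. The perturbation therefore adds $o(1)$ to each equation, and at most an $o(1)$ jump at $t=0$.

For the realized gain $g\le2$, each chain is a fixed finite cascade of stable linear filters. Its rates thus differ by $o(1)$ from formula (15) evaluated with that gain. In (16), the additional error is at most $o(1)(1+\Delta_Q)$. This changes the relevant expectations by $o(1)$, because $\Delta_Q$ has a finite exponential moment. In (17), the additional error is $o(1)(1+t-t')$, whose expectation at the sampled times is $o(1)$.

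Hence every estimate above holds with an added $o(1)$. The chain rates are at most $K+o(1)<2K$, and all strict inequalities persist for small $\delta$. The continuation argument applies as before. This gives the open sets of initial states in (a), and proves (b).

**Size.** The circuit has $N=O(r^{-4})$ units and slowdown $\Lambda=O(r^{-5})$. All the requirements on $r$ hold when $1/r$ is a fixed power of $K$, rounded up to an integer. In the polynomial case, Lemma 1 makes $K$ polynomially bounded. This proves (c). ∎

### A.4 Proof of Proposition 1

**(a)** Write $B=\operatorname{diag}(\beta_i)$ and $H=\eta+G$. Discard units with $I_i=R_i(0)=0$, which stay at zero. The other rates are positive for $t>0$.

We first find a fixed point with $H^*\ge\beta_i$ for all $i$. Let $H_1$ be the unique solution of

$$H=\eta+\sum_{I_i>0}\frac{w_iI_i}{H-\beta_i}$$

that exceeds every $\beta_i$ with $I_i>0$. If there is no input, $H_1=\eta$. Put $H^*=\max(H_1,\max_i\beta_i)$, and put $R_i^*=I_i/(H^*-\beta_i)$ when $I_i>0$. If $H^*>H_1$, assign the remaining pool activity to a unit with $\beta_i=H^*$, which necessarily has $I_i=0$. Set all other rates to zero.

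Use the classical Volterra function [17], with a term for the pool:

$$
V=\sum_iw_i\tau_i(R_i-R_i^*\log R_i)+\tau_G(H-H^*\log H).
$$

Since $I_i=(H^*-\beta_i)R_i^*$, direct differentiation gives

$$
\dot V=-\frac1H\Big[(H-H^*)^2+\sum_iw_i(H^*-\beta_i)\frac{(R_i-R_i^*)^2}{R_i}\Big]\le0.
$$

This holds also for $\tau_G=0$. The trajectory is therefore bounded, and $R_i$ stays away from zero whenever $R_i^*>0$.

By LaSalle's principle, on the limit set $H=H^*$, and $R_i=R_i^*$ whenever $\beta_i<H^*$. The remaining units are stationary there, so every limit point is a fixed point with the same $H^*$. Center $V$ at one such point. Then $V$ is nonincreasing and approaches its minimum along a subsequence. The whole trajectory therefore converges to that point.

**(b)** Change time by $ds=dt/(\tau_1H)$, where $H=\eta+w^\top R$. This gives the Riccati equation

$$\frac{dR}{ds}=BR+I-(\eta+w^\top R)R.$$

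By the classical linearization, $R=X/Y$, where

$$
\frac d{ds}\binom XY=\begin{pmatrix}B&I\\w^\top&\eta\end{pmatrix}\binom XY,\qquad X(0)=R(0),\quad Y(0)=1.
$$

Restrict this nonnegative matrix to the coordinates that are positive for $s>0$, and let $\lambda$ be its spectral radius. At $s=1$, the solution dominates a positive multiple of a nonnegative Perron vector. So it grows at least as fast as $e^{\lambda s}$.

Every other eigenvalue has real part below $\lambda$. Hence, for some integer $m\ge0$, the vector $(X,Y)/(s^me^{\lambda s})$ converges to a nonzero, nonnegative eigenvector $(X_\infty,Y_\infty)$. The identity $w^\top X_\infty+\eta Y_\infty=\lambda Y_\infty$ and $w_i>0$ force $Y_\infty>0$. Thus $R\to X_\infty/Y_\infty$, which is a fixed point. Since $H$ is bounded above and below, $s\to\infty$ exactly when $t\to\infty$. ∎
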